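# A Universal Scoring Function For Multitask Marginal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask marginal regression ranks $p$ variables by collapsing the $T$ marginal coefficients of each into one score. The usual scores, such as the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, each suit one way in which an effect can be spread over the tasks. We study whether a single score can serve for all of them, under independent Gaussian noise of known variance. We prove three results: i) if $\log T=o(\log^2p)$, one explicit score matches the polynomial error rates of every score that is symmetric in the tasks, up to a factor $p^{o(1)}$, at every coefficient vector; ii) under the same growth condition, and for designs with weak interference between variables, it attains the exponent of the universal Hamming lower bound for every exchangeable prior; iii) the growth condition is sharp, because no fixed score has these properties when $\log T\ge c\log^2p$.

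## 1 Introduction

Association studies often measure thousands of responses on the same subjects. A relevant variable may act strongly on one response, faintly on all of them, or at several strengths on groups of different sizes. This pattern is unknown and differs between variables, which makes it hard to decide how evidence should be pooled.

We work with the regression model

$$\mathbf y_t=\mathbf X\boldsymbol\beta_t+\boldsymbol\epsilon_t,\qquad t=1,\dots,T,\tag{1}$$

where $\mathbf X\in\mathbb R^{n\times p}$ has columns $\mathbf X_j$ of unit length and the $\boldsymbol\epsilon_t$ are independent $\mathcal N(\mathbf 0,\mathbf I_n)$ vectors. Write $\boldsymbol\beta_{\cdot j}\in\mathbb R^T$ for the coefficients of variable $j$, and $S$ for the set of relevant variables. Marginal regression computes $\widehat{\boldsymbol\mu}_j=(\mathbf X_j'\mathbf y_t)_{t\le T}$ and, given a score $\Phi:\mathbb R^T\to\mathbb R$ and a cutoff $y$, selects

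$$\widehat S_\Phi(y)=\{j:\Phi(\widehat{\boldsymbol\mu}_j)>y\}.$$

Kolar and Liu (2012) compared three norms as scores. They also proved a lower bound on the Hamming error that holds for every design, and asked how to match it. We ask whether one score can be optimal for all coefficient patterns.

For an orthogonal design, $\widehat{\boldsymbol\mu}_j$ has law $P_{\mathbf b}=\mathcal N(\mathbf b,\mathbf I_T)$ with $\mathbf b=\boldsymbol\beta_{\cdot j}$. Call a set or a score *symmetric* if it is invariant under permutations of the tasks. Throughout, $L=\log p$, limits are taken as $p\to\infty$, and $T\ge1$ may depend on $p$.

**Theorem 1.** *Assume $\log T=o(\log^2p)$. The score $\Phi^*$ defined in (3) depends only on $p$ and $T$, and satisfies $P_{\mathbf 0}(\Phi^*>y)\le e^{-y}$ for all $y$. Fix $0<\varepsilon<1\le K$. For all large $p$, every $x\in[\varepsilon L,KL]$, every symmetric Borel set $D$ with $P_{\mathbf 0}(D)\le e^{-x}$, and every $\mathbf b\in\mathbb R^T$,*

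$$P_{\mathbf b}(\Phi^*\le x-\varepsilon L)\le p^{\varepsilon}P_{\mathbf b}(D^c)+p^{-K}.\tag{2}$$

The set $D$ is the selection region of a competitor, and it may be designed with knowledge of $\mathbf b$. No sparsity, sign or size condition is placed on $\mathbf b$. The theorem covers fixed $T$, $T$ of order $\log p$, and $T$ equal to any power of $p$.

Hamming exponents for a single task were obtained by Genovese et al. (2012) and Ji and Jin (2012); see Jin and Ke (2014) for a survey. For several tasks, Kolar et al. (2011) showed that the preferred penalty changes with the number of active tasks, and Butucea et al. (2023) gave minimax results for groups separated in Euclidean norm.

Choosing a score is also a problem of combining tests, for which no rule is exactly best (Birnbaum, 1954). Optimality in the exponent is classical for a fixed number of tests (Littell and Folks, 1973) and for a fixed finite alphabet (Hoeffding, 1965). For growing $T$, adaptive tests attain the detection boundary of sparse mixtures (Donoho and Jin, 2004; Cai and Wu, 2014; Chan and Walther, 2015), and one test can be consistent whenever some $\ell_q$ test is (Kock and Preinerstorfer, 2023). Those results say when the errors vanish, whereas Hamming exponents depend on how fast they vanish. Ligo et al. (2015) computed such rates for the likelihood ratio test of a known mixture. To our knowledge, uniform optimality of the rates over all $\mathbf b$ is new, as is the threshold at $\log T\asymp\log^2p$.

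Section 2 constructs the score. Section 3 treats the Hamming distance, and Section 4 shows that the growth condition is necessary. The proofs are in the Appendix.

## 2 Marginal Regression with a Universal Score

Let $\phi$ be the standard Gaussian density. Set

$$\delta^2=\frac LT,\qquad M=\Big\lceil\big(L/\sqrt{1+\log T}\big)^{1/3}\Big\rceil,\qquad z_1=M+\big\lceil4\sqrt{\log T}\big\rceil.$$

Let $z_0>0$ solve $\phi(z_0)=z_0\delta^2$, and let $W=\{z:z_0-1\le|z|\le z_0+1\}$.

Cut $[-z_1,z_1]$ into intervals of length $1/M$. Cut each interval that meets $W$ into $\lceil z_0\rceil$ equal parts. Call the resulting intervals *bins*, and let $d$ be their number. When $\log T=o(L^2)$ we have $M\to\infty$ and $z_0\le1+\sqrt{2\log T}$, so

$$d=O\big(M^2\sqrt{1+\log T}\big)=O(L/M)=o(L).$$

For a set $I$, a function $q\ge0$ on $I$, and $\mathbf z\in\mathbb R^T$, put

$$A_I(q;\mathbf z)=\exp\Big(-T\int_I(q-\phi)\Big)\prod_{t:z_t\in I}\frac{q(z_t)}{\phi(z_t)}.$$

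On a bin $I$ we use the functions $q_{I,k}=\big(\sqrt\phi+k/\sqrt{T|I|}\big)^2$ with integer $k$. On $O=\{|z|>z_1\}$ we use $q_O(z)=\delta^2|z|^{-3/2}$. The score is

$$\Phi^*(\mathbf z)=\log A_O(q_O;\mathbf z)+\sum_{\text{bins }I}\log\sum_{|k|\le L}\frac{2^{-|k|}}3A_I(q_{I,k};\mathbf z).\tag{3}$$

Once the integrals are tabulated, it takes $O((T+L)L)$ operations per variable. Forming $\widehat{\boldsymbol\mu}_j$ already takes order $nT$.

### 2.1 Comparing with Other Scoring Functions

Theorem 1 applies directly to fixed coefficients. Suppose that $\mathbf X'\mathbf X=\mathbf I$ and $|S|\le p/2$, and that some symmetric score with a fixed cutoff makes $H\le p^{1-\varepsilon}/2$ errors on average. Let $D$ be its selection region, take $x=\min\{-\log P_{\mathbf 0}(D),KL\}$, and sum the bounds of the theorem over the variables. Then $\Phi^*$ with cutoff $x-\varepsilon L$ makes at most $p^\varepsilon H+2p^{2-K}$ errors on average. The competitor may be any $\ell_q$ norm, higher criticism, or any combination of them.

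The reason for the form of (3) is informal but simple. An effect of size $b$ adds a multiple of $e^{bz}$ to the likelihood ratio. A histogram test of Hoeffding's kind would need about $\log T$ bins to resolve all such terms, which is too many when $T$ is a power of $p$. However, $e^{bz}\sqrt{\phi(z)}$ is a Gaussian bump of constant width. A step function added to $\sqrt\phi$ therefore needs only about $\sqrt{\log T}$ bins.

## 3 Matching the Lower Bound for Hamming Distance

Fix $v\in(0,1)$, and set $\eta_p=p^{-v}$ and $s_p=p\eta_p$. Each variable belongs to $S$ independently with probability $\eta_p$. For $j\in S$, the vectors $\boldsymbol\beta_{\cdot j}$ are independent draws from an exchangeable law $\pi$ on $\mathbb R^T$, which may depend on $p$. The other coefficient vectors are zero. The design, the coefficients and the noise are independent.

Let $P_\pi=\int P_{\mathbf b}\,d\pi(\mathbf b)$, and define

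$$H(\widehat S)=\mathbb E|\widehat S\triangle S|,\qquad H^*=p\int\min\{(1-\eta_p)\,dP_{\mathbf 0},\ \eta_p\,dP_\pi\}.$$

Attaining $H^*$ requires some condition on the design, since duplicated columns force an error of order $s_p$. We use a condition of faithfulness type. Let $\boldsymbol\xi_j=\sum_{k\ne j}(\mathbf X_j'\mathbf X_k)\boldsymbol\beta_{\cdot k}$. The *interference is weak* if

$$\max_j\mathbb P\big(\|\boldsymbol\xi_j\|_2^2>\varepsilon L\big)=O(p^{-K})\quad\text{for all fixed }\varepsilon,K>0.\tag{4}$$

This holds for orthogonal designs. It also holds for independent columns uniform on the unit sphere, provided $\pi$ is supported in a ball of radius $\rho$ and $s_p\rho^2=o(n)$; see Appendix B. Thus $p\gg n$ is allowed.

To choose the cutoff from the data, we follow the idea of Lepski (1990). Fix $\gamma\in(0,1)$ and the grid $\{0,1,\dots,\lfloor2L\rfloor\}$. Let $\widehat y$ be the largest grid point $y$ such that

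$$\#\{j:y'<\Phi^*(\widehat{\boldsymbol\mu}_j)\le y\}\le p^{1+\gamma}e^{-y'}\quad\text{for all grid points }y'\le y.\tag{5}$$

**Theorem 2.** *i) For every design with unit columns, every estimator satisfies $H(\widehat S)\ge H^*$.*

*Assume further that $\log T=o(\log^2p)$ and that (4) holds.*

*ii) For fixed $\varepsilon>0$, $K\ge1$ and all large $p$, there is a deterministic cutoff $y_p$, depending on $v$ and $\pi$, with*

$$H\big(\widehat S_{\Phi^*}(y_p)\big)\le p^\varepsilon H^*+p^{-K}.$$

*iii) The cutoff $\widehat y$, which uses neither $v$ nor $\pi$, satisfies*

$$\mathbb P\big(|\widehat S_{\Phi^*}(\widehat y)\triangle S|\le p^{2\gamma}H^*\big)\to1.$$

Part i) is the argument of Genovese et al. (2012) and Kolar and Liu (2012), written for a general prior. Parts ii) and iii) are the new claims. Part iii) gives exact selection with probability tending to one when $H^*<p^{-2\gamma}$.

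### 3.1 Comparing with the Equal Signal Bound

Let $\pi$ be the point mass at $(\tau,\dots,\tau)$. Then $H^*/s_p$ is exactly the bound (21) of Kolar and Liu (2012). If $T\tau^2=2rL$ with fixed $r>v$, it equals $p^{-(r-v)^2/(4r)+o(1)}$. Under its assumptions, Theorem 2 matches this exponent. For this prior alone, the sum of the marginal coefficients would also do so. The point of the theorem is that the same score works for every exchangeable prior.

The three norms can fail completely in this example. They ignore signs, so they behave as if the signs of the coefficients were random. The likelihood ratio of that mixture has second moment $\cosh(\tau^2)^T\le e^{2r^2L^2/T}$, which is $p^{o(1)}$ when $T/L\to\infty$. On an orthogonal design, the last step of Appendix C then shows that they make at least $(1-o(1))s_p$ errors on average at every fixed cutoff.

## 4 A Limit on the Number of Tasks

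A prior can mix about $\sqrt{\log T}$ effect sizes that leave nearly independent traces in the data, as in the example of Hartigan (1985). Once this number is comparable to $\log p$, a fixed score cannot adapt to all the mixtures.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\mathbf X'\mathbf X=\mathbf I$, $v\in(0,1)$ and $\log T\ge C_0v^2\log^2p$. For every sequence of nonrandom scores $\Psi$, there are priors $\pi$ with i.i.d. coordinates such that, for large $p$,*

$$H^*\le s_p\,p^{-v/2}\qquad\text{and}\qquad\inf_yH\big(\widehat S_\Psi(y)\big)\ge(1-o(1))s_p.$$

If $\log T\ge c\log^2p$ for some $c>0$, the theorem applies with a small enough $v$. The proof of Theorem 2 ii) uses only the properties of $\Phi^*$ stated in Theorem 1. Hence no score has those properties in this range.

## 5 Discussion

At the level of error exponents, one score is as good as every symmetric score exactly when $\log T=o(\log^2p)$. The result is asymptotic. We have not optimized the factor $p^{o(1)}$ or studied the score numerically. The proofs use independent Gaussian noise of known variance, and they do not determine the optimal Hamming error for designs that violate (4).

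## Appendix

## A Proof of Theorem 1

We tilt $P_{\mathbf b}$ towards the null until its average marginal is barely detectable at the given level. Let $V$ be the cost of this tilt in relative entropy. In the main case, $\Phi^*$ misses with probability at most $e^{-V+o(L)}$, while every symmetric test misses with probability at least $e^{-V-o(L)}$.

Fix $\varepsilon$ and $K$, and put $\lambda_0=4K/\varepsilon$ and $\alpha_0=1/(1+\lambda_0)$. Constants $C$ depend only on $\varepsilon$ and $K$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $\mathbf b$, $x$ and $D$, and $p$ is large. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm and $\phi_b=\phi(\cdot-b)$. A density also denotes its measure. We often use $\|\sqrt r-\sqrt u\|^2\le\mathrm{KL}(r\|u)$ for probability densities.

A choice $\mathbf k=(k_I)$ of one integer $|k_I|\le L$ per bin gives a function $q=q_{\mathbf k}$ on $\mathbb R$, equal to $q_{I,k_I}$ on $I$ and to $q_O$ on $O$. Expanding (3),

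$$e^{\Phi^*}=\sum_{\mathbf k}w_{\mathbf k}e^{\Lambda_{\mathbf k}},\qquad w_{\mathbf k}=\prod_I\frac{2^{-|k_I|}}3,\qquad\Lambda_{\mathbf k}(\mathbf z)=\sum_t\log\frac{q(z_t)}{\phi(z_t)}-T\Big(\int q-1\Big).\tag{6}$$

With $m=\int q$, we have $\mathbb E_{\mathbf 0}e^{\Lambda_{\mathbf k}}=(me^{1-m})^T\le1$. The weights sum to at most one, so Markov's inequality gives $P_{\mathbf 0}(\Phi^*>y)\le e^{-y}$.

### A.1 Approximating tilted mixtures

Let $\mathcal R$ be the set of probability densities $r=\phi f^\alpha$ such that $\alpha\in[\alpha_0,1]$, $f$ is a finite positive combination of exponentials $e^{bz}$, and $\mathrm{KL}(r\|\phi)\le K\delta^2$. Every such $f$ is log-convex.

**Lemma 1.** *If $k$ is convex and differentiable on $[c-w,c+w]$, then*

$$k(c)^2+w^2k'(c)^2\le\frac Cw\int_{c-w}^{c+w}k^2.\tag{7}$$

*If $G>0$ and $(\log G)''\ge-1/2$, then*

$$G(c)^2+G'(c)^2\le C\int_{c-1}^{c+1}G^2.\tag{8}$$

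*Proof.* Rescale so that $c=0$, $w=1$ and $\int_{-1}^1k^2=1$. For $|z|\le1/2$, convexity gives $k(z)\le\int_{z-1/2}^{z+1/2}k\le1$. Some $z\in[0,1/4]$ has $k(z)\ge-2$. Since $k(z)\le(1-2z)k(0)+2zk(1/2)$, we get $k(0)\ge-5$. Convexity then gives $|k'(0)|\le12$. For (8), apply (7) to the convex function $G(z)e^{(z-c)^2/4}$. ∎

**Lemma 2.** *For $r\in\mathcal R$, the function $\psi=\sqrt r-\sqrt\phi$ satisfies*

$$\int_{W^c}(\psi')^2+\lceil z_0\rceil^{-2}\int_W(\psi')^2\le C\delta^2.$$

*Proof.* We have $\|\psi\|^2\le K\delta^2$. Both $\sqrt r$ and $\sqrt\phi$ satisfy the hypothesis of (8), so

$$\psi'(c)^2\le C\int_{c-1}^{c+1}(r+\phi).\tag{9}$$

If $z_0$ is at most a constant, then $\delta^2$ is bounded below, and integrating (9) over $\mathbb R$ proves the lemma. We may therefore assume that $z_0$ exceeds a large constant.

*The region $|z|\ge z_0+1$.* Integrate (9), using $r\le2\psi^2+2\phi$ and $\int_{z_0}^\infty\phi\le\phi(z_0)/z_0=\delta^2$. The result is at most $C\delta^2$.

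*The region $W$.* The function $k=f^{\alpha/2}-1$ is convex, and $\psi=k\sqrt\phi$. For $|c|\le z_0+1$, the density $\phi$ varies by a bounded factor within distance $1/z_0$ of $c$. So (7) gives

$$\phi(c)\big(k(c)^2+z_0^{-2}k'(c)^2\big)\le Cz_0\int_{c-1/z_0}^{c+1/z_0}\psi^2.\tag{10}$$

Since $\psi'=\sqrt\phi\,(k'-zk/2)$, integrating (10) over $W$ yields $z_0^{-2}\int_W(\psi')^2\le C\delta^2$.

*The region $|z|\le z_0-1$.* By (10), $k(c)^2\le C\phi(z_0)/\phi(c)$. Hence $k$ is bounded on $[-z_0,z_0]$, and $k^2\le Ce^{-z_0}$ on $|z|\le z_0-1$. Let $h=f-1=(1+k)^{2/\alpha}-1$. Then $|h|\le C|k|$ on $[-z_0,z_0]$, so

$$\int_{-z_0}^{z_0}h^2\phi\le C\delta^2,\qquad|h(z)|\le1/z_0\ \text{ for }|z|\le z_0-1.\tag{11}$$

Since $h$ is convex, (7) gives $h^2+(h')^2\le C\delta^2$ on $[-2,2]$. Taylor's formula reads

$$h(z)=h(0)+h'(0)z+z^2F(z),\qquad F(z)=\int_0^1(1-a)f''(az)\,da.$$

The function $F$ is either zero or a positive mixture of exponentials. Thus (8) holds for $G=F\sqrt\phi$. By (11) and the bounds on $h(0)$ and $h'(0)$, we have $\int_{-z_0}^{z_0}z^4G^2\le C\delta^2$. For $2\le|c|\le z_0-1$, (8) gives

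$$\big((z^2G)'(c)\big)^2\le C\int_{c-1}^{c+1}z^4G^2.$$

Integrating, and adding the contributions of the affine part and of $[-2,2]$, we obtain $\int_{|z|\le z_0-1}((h\sqrt\phi)')^2\le C\delta^2$.

Finally, let $\Theta(h)=(1+h)^{\alpha/2}-1$. Then

$$\psi'=\Theta'(h)\,(h\sqrt\phi)'+\frac z2\sqrt\phi\,\big(h\Theta'(h)-\Theta(h)\big).$$

On this region, (11) gives $|\Theta'(h)|\le C$ and $|z|\,|h\Theta'(h)-\Theta(h)|\le C|z|h^2\le C|h|$. Both terms therefore have squared integral at most $C\delta^2$. ∎

The next lemma gives an upper bracket in Hellinger distance, of the kind used by Wong and Shen (1995).

**Lemma 3.** *For each $r\in\mathcal R$ there is a choice $\mathbf k$ with $q_{\mathbf k}\ge r$ everywhere, $T\|\sqrt{q_{\mathbf k}}-\sqrt r\|^2=o(L)$, and $w_{\mathbf k}=e^{-o(L)}$, uniformly in $r$.*

*Proof.* We first show that $r\le q_O$ on $O$. Suppose $r(c)>\delta^2|c|^{-3/2}$ with $|c|>z_1$. Since $(\log r)''\ge-1$, we have $r\ge r(c)/\sqrt e$ on a unit interval $J$ with endpoint $c$. Also $\delta^2\ge1/T$, $\log T\le c^2/16$ and $|c|\ge M\to\infty$. These give $\log(r/\phi)-1\ge c^2/4$ on $J$. The function $r\log(r/\phi)-r+\phi$ is nonnegative, so

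$$K\delta^2\ge\int_J\big(r\log(r/\phi)-r+\phi\big)\ge\frac{\delta^2|c|^{1/2}}{4\sqrt e}.$$

This is false for large $p$. Hence $r\le q_O$ on $O$, and $\int_O(\sqrt{q_O}-\sqrt r)^2\le\int_Oq_O=4\delta^2/\sqrt{z_1}=o(\delta^2)$.

On a bin $I$, take $k_I=\lceil\sqrt{T|I|}\sup_I\psi\rceil$, and let $q$ be the resulting function. On $I$,

$$0\le\sqrt q-\sqrt r\le\Big(|I|\int_I(\psi')^2\Big)^{1/2}+(T|I|)^{-1/2}.$$

By Lemma 2 and the lengths of the bins,

$$T\int_{-z_1}^{z_1}(\sqrt q-\sqrt r)^2\le2T\sum_I|I|^2\int_I(\psi')^2+2d\le\frac{CL}{M^2}+2d=o(L).$$

It follows that $\sum_Ik_I^2=T\int_{-z_1}^{z_1}(\sqrt q-\sqrt\phi)^2\le CL$. Hence $|k_I|\le L$, and $-\log w_{\mathbf k}\le d\log3+\sqrt{CdL}=o(L)$. ∎

### A.2 The tilt

The following construction is akin to the fixed-composition tilts of coding theory (Csiszár, 1995). Given $\mathbf b$, $\alpha\in[\alpha_0,1]$ and $\theta\in[0,1]$, put

$$u_t=(1-\theta)\phi+\theta\phi_{b_t},\qquad f_{\mathbf a}=\frac1T\sum_te^{a_t}\frac{u_t}\phi.$$

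On the hyperplane $\sum_ta_t=0$, the map $\mathbf a\mapsto\int\phi f_{\mathbf a}^\alpha$ is strictly convex. It is jointly continuous in $(\mathbf a,\alpha,\theta)$. For fixed $\mathbf b$, it is bounded below by a positive multiple of $e^{\alpha_0\max_ta_t}$. It therefore has a unique minimizer, which is continuous in $(\alpha,\theta)$.

At the minimizer, $\int e^{a_t}u_tf_{\mathbf a}^{\alpha-1}$ does not depend on $t$. Add a common constant to the $a_t$ so that these integrals equal one. With $\lambda=(1-\alpha)/\alpha\le\lambda_0$ and $g=\alpha\log f_{\mathbf a}$, we obtain probability densities

$$r_t=e^{a_t-\lambda g}u_t,\qquad r=\frac1T\sum_tr_t=\phi f_{\mathbf a}^\alpha=\phi e^g.$$

Define

$$U=T\,\mathrm{KL}(r\|\phi),\qquad V=\sum_t\mathrm{KL}(r_t\|u_t)=\sum_ta_t-\lambda U.$$

By dominated convergence, $U$ is continuous in $(\alpha,\theta)$. We have $U=0$ when $\theta=0$, and $V=0$ when $\alpha=1$.

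**Lemma 4.** *If $U\le KL$, there is a choice $\mathbf k$ with $\Phi^*\ge\Lambda_{\mathbf k}-o(L)$ and*

$$\log\mathbb E_{\otimes_tu_t}e^{-\lambda\Lambda_{\mathbf k}}\le-V-\lambda U+o(L).$$

*Proof.* Here $r\in\mathcal R$. Take $\mathbf k$ and $q=q_{\mathbf k}$ from Lemma 3. The first claim follows from (6). Using $\log a\le a-1$, the logarithm in the second claim equals

$$\lambda T\int(q-r)-\sum_ta_t+\sum_t\log\int r_t\Big(\frac rq\Big)^\lambda\le-V-\lambda U+T\int\Big[r\Big(\frac rq\Big)^\lambda-r+\lambda(q-r)\Big].$$

For $y\ge1$, Taylor's theorem gives $y^{-2\lambda}-1+\lambda(y^2-1)\le2\lambda(\lambda+1)(y-1)^2$. Taking $y=\sqrt{q/r}$ bounds the last term by $CT\|\sqrt q-\sqrt r\|^2=o(L)$. ∎

### A.3 Symmetric tests

Let $R=\otimes_tr_t$, and let $R^{\rm sym}$ be the law obtained by permuting its coordinates uniformly at random. Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) compare such permutation mixtures with i.i.d. laws. We need a bound in relative entropy that allows growing means.

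**Lemma 5.** *Suppose $\theta=1$, $U\le KL$ and $V\le2KL$. Then*

$$\operatorname{Var}_R\Big(\sum_tg(Z_t)\Big)=o(L^2),\qquad\mathrm{KL}(R^{\rm sym}\|r^{\otimes T})=o(L).$$

*Proof.* **Step 1: preliminary bounds.** Consider the exponential family $\varrho_b\propto\phi_be^{-\lambda g}$, so that $r_t=\varrho_{b_t}$. Its mean $m(b)$ is increasing, and $\partial_b\varrho_b(z)=(z-m(b))\varrho_b(z)$.

The inequality of Brascamp and Lieb (1976) states that a density $\varrho$ with $(-\log\varrho)''\ge1$ satisfies $\operatorname{Var}_\varrho(w)\le\int(w')^2\varrho$ for Lipschitz $w$. It applies to $\varrho_b$ because $g$ is convex. In particular, $\varrho_b$ has variance at most one. The variational formula for relative entropy, applied to linear functions, gives $|m(b_t)-b_t|\le\sqrt{2V}$.

Let $J=[m(b_t)-2,m(b_t)+2]$. Then $Tr(J)\ge r_t(J)\ge3/4$. The variational formula also gives $U\ge cTr(J)-T(e^c-1)\phi(J)$ for $c\ge0$. Choosing $e^c-1=1/(T\phi(J))$ yields $\phi(J)\ge T^{-1}e^{-2(U+1)}$. The Gaussian tail bound now shows that

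$$\max_t|b_t|\le B:=\sqrt{2\log T}+C\sqrt L=o(L).$$

Consequently $|g'|\le B$ and $0\le\lambda g''\le B^2$. The Fisher information of $r_t$ is $1+\lambda\int g''r_t\le1+B^2$, so $\sup r_t\le\frac12\int|r_t'|\le L$.

**Step 2: the variance.** We have $U=T\int r\,(g-1+e^{-g})$, and

$$\min(g,B)^2\le CB\,(g-1+e^{-g}),\qquad\mathbb I\{g>B\}\le\frac2B(g-1+e^{-g}).$$

Write $g=\min(g,B)+(g-B)_+$ and apply the Brascamp–Lieb inequality to the second term. This gives

$$\sum_t\operatorname{Var}_{r_t}(g)\le2T\int r\min(g,B)^2+2B^2T\,r(g>B)\le CBU=o(L^2).$$

**Step 3: a chain rule bound.** We argue as for sampling without replacement (Stam, 1978). Under $R^{\rm sym}$, reveal which densities generated the first $T-k$ coordinates. The next coordinate then has density $r_A=k^{-1}\sum_{t\in A}r_t$, where $A$ is the uniformly random set of $k$ unused indices. By the chain rule and convexity,

$$\mathrm{KL}(R^{\rm sym}\|r^{\otimes T})\le\sum_{k=1}^T\mathbb E_{|A|=k}\,\mathrm{KL}(r_A\|r).$$

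Let $\omega=\sum_t(r_t-r)^2/(Tr)$. At each $z$, the random variable $r_A$ has mean $r$ and variance at most $\omega r/k$. Jensen's inequality with weights $r_A/r$ gives

$$\mathbb E\big[r_A\log(r_A/r)\big]\le r\log\big(1+\omega/(kr)\big).$$

The sum $\sum_{k\le T}\log(1+a/k)$ is at most $a(1+\log T)$. By comparison with an integral, it is also at most $a+a\log(1+T/a)$. So, for any set $\mathcal C$,

$$\mathrm{KL}(R^{\rm sym}\|r^{\otimes T})\le(1+\log T)\int_{\mathcal C}\omega+\int_{\mathcal C^c}\omega\Big(1+\log\Big(1+\frac{Tr}\omega\Big)\Big).\tag{12}$$

Take $\mathcal C=\{z:T\phi(z)\ge L^{13}\}$. Write $\mathcal C=[-z_2,z_2]$, and set $z_2=0$ if $\mathcal C$ is empty. Then $z_2\le L$ and $B-z_2\le C\sqrt L$.

**Step 4: the first term of (12).** We may assume that $\mathcal C$ is nonempty, so $T\ge L^{13}$. Apply (7) with $w=1/L$ to the convex function $\sqrt{r/\phi}-1$. Its square is at most $CL^{-11}$ on $\mathcal C$, so $r\ge\phi/4$ there. Since $|\phi_b-\phi|\le1$, we have on $\mathcal C$

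$$\omega\le\frac4{T\phi}\sum_t(r_t-\phi)^2\le\frac8{L^{13}}\sum_t(r_t-\phi_{b_t})^2+\frac8T\sum_t\Big|\frac{\phi_{b_t}}\phi-1\Big|.$$

By Step 1, $(r_t-\phi_{b_t})^2\le4L(\sqrt{r_t}-\sqrt{\phi_{b_t}})^2$. The first term on the right therefore has integral at most $32VL^{-12}=O(L^{-11})$.

For the second term, let $\bar\phi=T^{-1}\sum_t\phi_{b_t}$. Convexity gives $\mathrm{KL}(r\|\bar\phi)\le V/T$, and hence $\|\sqrt{\bar\phi}-\sqrt\phi\|^2\le CL/T$. Use the identity

$$\frac1T\sum_t\Big|\frac{\phi_{b_t}}\phi-1\Big|=\Big(\frac{\bar\phi}\phi-1\Big)+\frac2T\sum_t\Big(1-\frac{\phi_{b_t}}\phi\Big)_+.$$

We have $\int_{\mathcal C}(\sqrt{\bar\phi/\phi}-1)^2\le CL^{-12}$. By Cauchy–Schwarz, $\int_{\mathcal C}|\bar\phi/\phi-1|=O(L^{-5})$. Next, $(1-\phi_b/\phi)_+\le2L\min(1,|b|)$ on $\mathcal C$, and

$$\frac1T\sum_t\min(1,b_t^2)\le\frac5T\sum_t\big(1-e^{-b_t^2/4}\big)=5\sqrt2\int(\phi-\bar\phi)e^{-z^2/2}\le C\sqrt{L/T}\le CL^{-6}.$$

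Thus $T^{-1}\sum_t\min(1,|b_t|)\le CL^{-3}$. Since $\mathcal C$ has length at most $2L$, we conclude that $\int_{\mathcal C}\omega=O(1/L)$. The first term of (12) is $o(L)$, because $\log T=o(L^2)$.

**Step 5: the second term of (12).** Note that $\omega\le\sum_tr_t^2/\sum_tr_t\le\max_tr_t$. For any interval $[b',b'']$, the formula for $\partial_b\varrho_b$ gives

$$\int_{\mathcal C^c}\sup_{b'\le b\le b''}\varrho_b\le1+\int_{b'}^{b''}\mathbb E_{\varrho_b}\big[|Z-m(b)|\,\mathbb I\{Z\notin\mathcal C\}\big]\,db.$$

By the variance bound, the expectation is at most $1$. It is at most $L^{-1/2}$ when $|m(b)|\le z_2-\sqrt L$.

The $b_t$ with $|b_t|\ge z_2-\sqrt{2V}-\sqrt L$ lie in two intervals of length $O(\sqrt L)$. The others satisfy $|m(b_t)|\le z_2-\sqrt L$. By monotonicity, so does every $b$ in their convex hull, which has length at most $2L$. Hence $\int_{\mathcal C^c}\omega\le C\sqrt L$.

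Also $Tr(\mathcal C^c)\le2T\phi(\mathcal C^c)+2U\le CL^{13}$. The inequality $\log(1+y)\le\log(1+L^{13})+yL^{-13}$ now bounds the second term of (12) by $C\sqrt L\log L=o(L)$. ∎

### A.4 Conclusion

Put $x'=x-\varepsilon L/2$, so that $x'\ge\varepsilon L/2$. Move $(\alpha,\theta)$ along the segments from $(\alpha_0,0)$ to $(\alpha_0,1)$ and then to $(1,1)$. Stop when $U$ first equals $x'$, or at $(1,1)$ if it never does. At the stopping point $U\le x'\le KL$. Take $\mathbf k$ from Lemma 4.

*Case 1: we stop with $\alpha=\alpha_0$.* Then $U=x'$ and $\theta>0$. Keeping $\mathbf k$ fixed, let $Q(\vartheta)$ be the logarithm of the mean of $e^{-\lambda_0\Lambda_{\mathbf k}}$ under $\otimes_t((1-\vartheta)\phi+\vartheta\phi_{b_t})$. Up to a constant, $Q$ is a sum of logarithms of affine functions, so it is concave.

Jensen's inequality and $\mathbb E_{\mathbf 0}e^{\Lambda_{\mathbf k}}\le1$ give $Q(0)\ge0$. Lemma 4 gives $Q(\theta)\le-\lambda_0x'+o(L)<0$. Concavity then implies $Q(1)\le Q(\theta)$. By Markov's inequality,

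$$P_{\mathbf b}(\Phi^*\le x-\varepsilon L)\le e^{\lambda_0(x-\varepsilon L)+Q(1)+o(L)}\le p^{-2K+o(1)},$$

which proves (2).

*Case 2: we stop with $\alpha>\alpha_0$.* Then $\theta=1$, and

$$P_{\mathbf b}(\Phi^*\le x-\varepsilon L)\le e^{-V+o(L)}.\tag{13}$$

If $U=x'$, this follows from Lemma 4 and Markov's inequality. Otherwise $\alpha=1$ and $V=0$, so it is trivial. If $V>2KL$, then (13) proves (2). We may therefore assume $V\le2KL$ and apply Lemma 5.

Each marginal of $R^{\rm sym}$ is $r$, so

$$\mathrm{KL}(R^{\rm sym}\|P_{\mathbf 0})=\mathrm{KL}(R^{\rm sym}\|r^{\otimes T})+U\le x-\varepsilon L/2+o(L).$$

Since $D$ is symmetric, $R(D)=R^{\rm sym}(D)$. By data processing, the left side is at least $xR(D)-\log2$. As $x\le KL$, it follows that $R(D^c)\ge\varepsilon/(3K)$.

Under $R$, the variable $\log(dR/dP_{\mathbf b})=\sum_t(a_t-\lambda g(Z_t))$ has mean $V$ and variance $o(L^2)$. It is therefore at most $V+\varepsilon L/2$ with probability $1-o(1)$. Hence

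$$P_{\mathbf b}(D^c)\ge\frac\varepsilon{4K}e^{-V-\varepsilon L/2}.$$

Together with (13), this proves (2). ∎

## B Proof of Theorem 2

**Part i).** Fix $j$, and reveal $\mathbf X$ and the coefficients of all other variables. The vector $\widehat{\boldsymbol\mu}_j-\boldsymbol\xi_j$ is then sufficient for deciding whether $j\in S$. Its law is $P_\pi$ if $j\in S$ and $P_{\mathbf 0}$ otherwise. The Bayes error is $H^*/p$, and we sum over $j$.

**Part ii).** Let $\varepsilon'=\min(\varepsilon,v)/4$ and $K'=K+3$. The Bayes region $D=\{\eta_p\,dP_\pi>(1-\eta_p)\,dP_{\mathbf 0}\}$ is symmetric, and

$$p(1-\eta_p)P_{\mathbf 0}(D)+s_pP_\pi(D^c)=H^*\le s_p.$$

Thus $x=\min\{-\log P_{\mathbf 0}(D),K'L\}$ lies in $[\varepsilon'L,K'L]$. Set $y_p=x-\varepsilon'L$. The definition of $x$, and Theorem 1 integrated over $\pi$, give

$$pe^{-y_p}\le p^{\varepsilon'}(2H^*+p^{1-K'}),\qquad s_pP_\pi(\Phi^*\le y_p)\le p^{\varepsilon'}H^*+p^{1-K'}.\tag{14}$$

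Given the design and the coefficients, $\widehat{\boldsymbol\mu}_j$ has law $P_{\boldsymbol\beta_{\cdot j}+\boldsymbol\xi_j}$. Let $m=K'/\varepsilon'$. For any event $E$ and any $\boldsymbol\xi$ with $\|\boldsymbol\xi\|_2^2\le\varepsilon'L/m$, Hölder's inequality gives

$$P_{\mathbf b+\boldsymbol\xi}(E)\le P_{\mathbf b}(E)^{1-1/m}e^{(m-1)\|\boldsymbol\xi\|_2^2/2}\le p^{2\varepsilon'}\big(P_{\mathbf b}(E)+p^{-K'}\big).$$

By (4), $\boldsymbol\xi_j$ violates this size bound with probability $O(p^{-K'})$.

Let $\mathrm{FP}(y)$ and $\mathrm{FN}(y)$ count the false positives and false negatives at cutoff $y$, and put $h=p^\varepsilon H^*+p^{-K}$. Combining the last display with (14) and the null tail bound, we get for large $p$

$$pe^{-y_p}\le h,\qquad\mathbb E[\mathrm{FP}(y_p)+\mathrm{FN}(y_p)]\le h,\qquad\mathbb E\,\mathrm{FP}(y)\le p^{1+\varepsilon}e^{-y}\quad(0\le y\le2L).\tag{15}$$

The middle inequality is part ii).

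**Part iii).** Use (15) with $\varepsilon=\min(\gamma,v)/2$ and $K=1$. Then $h\le p$. Let $y^*$ be the largest grid point with $pe^{-y^*}\ge h$. We have $y^*\le y_p$, so $\mathbb E\,\mathrm{FN}(y^*)\le pe^{-y^*}$. By Markov's inequality, with probability $1-O(Lp^{-\gamma/2})$,

$$\mathrm{FN}(y^*)\le\tfrac12p^{1+\gamma}e^{-y^*},\qquad\mathrm{FP}(y)\le\tfrac12p^{1+\gamma}e^{-y}\ \text{ at every grid point }y.$$

On this event $y^*$ satisfies (5), so $\widehat y\ge y^*$. Applying (5) to $\widehat y$ with $y'=y^*$ shows that the two cutoffs disagree on at most $p^{1+\gamma}e^{-y^*}$ variables. The number of errors at $\widehat y$ is therefore at most

$$2p^{1+\gamma}e^{-y^*}\le2ep^\gamma h\le2ep^{3\gamma/2}H^*+o(1).$$

This number is an integer, so it is at most $p^{2\gamma}H^*$ for large $p$. ∎

**Condition (4) for spherical designs.** Condition on $\mathbf X_j$ and the coefficients. The inner products $\mathbf X_j'\mathbf X_k$, $k\ne j$, are independent and sub-Gaussian with variance proxy $1/n$. The coordinates of $\boldsymbol\xi_j$ are thus sub-Gaussian with proxies $\sigma_t^2$ satisfying $\sum_t\sigma_t^2\le|S|\rho^2/n$. Jensen's inequality gives $\mathbb E\exp\big(\|\boldsymbol\xi_j\|_2^2/(4\sum_t\sigma_t^2)\big)\le\sqrt2$. Since $\mathbb P(|S|>2s_p)\le e^{-s_p/3}$,

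$$\mathbb P(\|\boldsymbol\xi_j\|_2^2>\varepsilon L)\le\sqrt2\,p^{-\varepsilon n/(8s_p\rho^2)}+e^{-s_p/3}.$$

This gives (4) when $s_p\rho^2=o(n)$.

## C Proof of Theorem 3

Let $\kappa=1/25000$ and $m=\lceil288vL/\kappa\rceil$. Choose $C_0$ so that $m\le\frac12\sqrt{\log T}$ for large $p$. For $A\subseteq\{1,\dots,m\}$, let $\pi_A$ have i.i.d. coordinates that take the value $i\in A$ with probability $w_i=T^{-1/2}e^{-i^2/2}$, and are zero otherwise. Note that $\sum_iw_i\le T^{-1/2}$. One coordinate of $P_{\pi_A}$ has density $(1+h_A)\phi$, where

$$h_A(z)=\sum_{i\in A}w_i\big(e^{iz-i^2/2}-1\big).$$

*Each prior with large $A$ is easy.* For $i\in A$ and $z\in[2i,2i+1]$, we have $h_A(z)\ge\frac12T^{-1/2}e^{iz-i^2}$, and this lower bound is at most one. Use $(\sqrt{1+a}-1)^2\ge a^2/6$ for $a\in[0,1]$, together with $e^{2iz-2i^2}\phi(z)=\phi(z-2i)$. Summing over these disjoint intervals,

$$\int\big(\sqrt{1+h_A}-1\big)^2\phi\ge\frac{|A|}{72T}.$$

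The Hellinger affinity of $P_{\pi_A}$ and $P_{\mathbf 0}$ is therefore at most $e^{-|A|/144}$. Since $\min(a,b)\le\sqrt{ab}$, we get $H^*\le s_pp^{v/2}e^{-|A|/144}$. This is at most $s_pp^{-v/2}$ when $|A|\ge\kappa m/2$.

*Their average is hard.* Let $A$ and $A'$ be independent random sets, each containing every $i\le m$ independently with probability $\kappa$. Let $\bar P=\mathbb E_AP_{\pi_A}$. Then

$$\mathbb E_{\mathbf 0}\Big(\frac{d\bar P}{dP_{\mathbf 0}}\Big)^2=\mathbb E\Big(1+\int h_Ah_{A'}\phi\Big)^T\le\mathbb E\exp\Big(\sum_{i\in A}c_i\Big),\qquad c_i=\sum_{k\in A'}e^{-(i-k)^2/2}.$$

We have $c_i\le3$, so $e^{c_i}-1\le7c_i$. Also $\sum_ic_i\le3|A'|$. Averaging first over $A$ and then over $A'$ bounds the second moment, for large $p$, by

$$\mathbb Ee^{21\kappa|A'|}\le e^{42\kappa^2m}\le p^{v/2}.$$

*No fixed score succeeds.* Let $D$ be the union of the nested sets $\{\Psi>y\}$ that have null probability at most $2\eta_p$. Then $P_{\mathbf 0}(D)\le2\eta_p$, and Cauchy–Schwarz gives $\bar P(D)\le(2\eta_pp^{v/2})^{1/2}\to0$. Since $|A|\ge\kappa m/2$ with probability tending to one, some such $A$ has $P_{\pi_A}(D)=o(1)$.

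Take $\pi=\pi_A$. A cutoff with null probability at most $2\eta_p$ misses $(1-o(1))s_p$ relevant variables on average. Any other cutoff selects at least $2(1-\eta_p)s_p\ge s_p$ irrelevant variables on average. ∎
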